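# Two Error Exponents Determine Finite-Sample Minimax Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotically minimax robust tests are designed by maximizing the $u$-affinity over the uncertainty classes. For a fixed pair of hypotheses, even a maximizer common to all orders $u$ need not be least favorable at a finite sample size. This paper shows that the gap closes when a class is tested against all alternatives, and that two orders then suffice. Suppose that, against every simple alternative, a convex class contains a distribution whose exponents at two given orders are optimal within a factor $1+\eta$. Then this distribution is least favorable up to $C\eta^\gamma$ in error probability, simultaneously for all sample sizes and priors. The constants depend only on the two orders, and a converse of the same form holds. The case $\eta=0$ characterizes the 2-alternating capacities of Huber and Strassen by two error exponents. It also shows that the asymptotic design is exactly minimax without assuming that a finite-sample solution exists. The divergence neighborhoods and moment classes with this property are classified.

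## I. Introduction

A minimax robust test is usually a likelihood ratio test between least favorable distributions (LFDs), one from each uncertainty class. Two notions of least favorability are in use. The finite-sample notion asks for a pair that maximizes the error probability at every sample size and prior. Its guarantee is exact, but such a pair need not exist. The asymptotic notion asks only that the pair maximize

$$D_u(G_0,G_1)=\int g_1^u g_0^{1-u},\qquad 0<u<1, \tag{1}$$

which governs the error exponents at the operating point indexed by $u$. For convex classes this is a convex optimization problem. The subject of this paper is when its solution can be trusted at a finite sample size.

### A. Related work

Huber [1] found finite-sample LFDs for contamination and total variation neighborhoods, and Kassam [2] for the band model. Huber and Strassen [3] proved their existence for classes generated by 2-alternating capacities, together with a converse. Bednarski [4] derived a related converse from the existence of least informative binary experiments. Both converses start from optimality at every level, or equivalently for every $f$-divergence. A finite-dimensional analogue characterizes base polytopes by a common minimizer of all separable convex distances [5].

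Outside this setting, asymptotic and affinity-based designs have been developed [6]–[8]. Gül [9] showed that, under a uniqueness condition, the asymptotic design recovers the finite-sample one *provided that the latter exists*. He also used the dependence of the LFDs on $u$ as a sign of nonexistence. In [10] he gave a three-point example in which one pair maximizes every $D_u$ although no finite-sample LFDs exist, and asked where the boundary between the two notions lies. Sufficient conditions for their agreement are given in [10], [11].

### B. Summary of the paper and its contributions

The example in [10] concerns one alternative, whereas derivations such as those in [9] leave the competing hypothesis arbitrary. The boundary is determined here for a class tested against all simple alternatives.

1. For every convex class on every observation space, the loss in two error exponents and the loss in finite-sample error probability bound each other polynomially. The bounds are uniform in the sample size and the prior (Theorem II.1).
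2. Agreement of the LFDs at two orders forces the class to be a 2-alternating capacity class (Theorem II.2). Thus the assumption on all $f$-divergences in [3], [4] can be reduced to two divergences.
3. Between two such classes, the asymptotic LFDs are finite-sample LFDs (Corollary II.3). Neither the existence assumption nor the uniqueness assumption of [9] is needed.
4. Around an atomless nominal distribution, the only $f$-divergence balls with this property are band models intersected with a weighted total variation ball (Theorem III.1). Among classes with prescribed bounded moments, only the $p$-point classes have it (Theorem III.2).

The question of [10] for one fixed pair of classes is not settled here.

### C. Outline of the paper

Section II defines the two losses and states the main results. Section III classifies uncertainty models, and Section IV concludes. The longer proofs are in the appendices.

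### D. Notations

Throughout, $\mathscr G$ is a nonempty convex set of probability measures on a measurable space $\Omega$. Its members are written $G,P$, and an alternative is written $Q$. Lower case letters denote densities with respect to a finite measure dominating the measures involved. This measure is omitted from integrals. Put $a\wedge b=\min(a,b)$ and

$$h(G,Q)=\|\sqrt g-\sqrt q\|_2,\qquad d_s=1-D_s,\qquad d_s^*(Q)=\inf_{G\in\mathscr G}d_s(G,Q).$$

For $a,b\ge0$ and $0<s<1$, the refined Young inequality (see [12]) reads

$$(s\wedge(1-s))(\sqrt a-\sqrt b)^2\le sb+(1-s)a-b^sa^{1-s}\le(\sqrt a-\sqrt b)^2. \tag{2}$$

For $s\le1/2$, the lower bound is Young's inequality for $(\sqrt{ab})^{2s}a^{1-2s}$. The upper bound follows by adding the middle expressions for $s$ and $1-s$. Hence

$$(s\wedge(1-s))\,h^2\le d_s\le h^2. \tag{3}$$

## II. Linking Two Error Exponents to Finite-Sample Tests

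### A. Minimax Robustness Concepts

A pair $(\hat G_0,\hat G_1)\in\mathscr G_0\times\mathscr G_1$ is *finite-sample minimax robust* (FMR) if a version $\hat l$ of $\hat g_1/\hat g_0$ satisfies

$$G_0[\hat l>t]\le\hat G_0[\hat l>t],\qquad G_1[\hat l>t]\ge\hat G_1[\hat l>t] \tag{4}$$

for all $t$ and all $G_j\in\mathscr G_j$. Its likelihood ratio tests are then minimax for every sample size and prior [1].

Two quantities measure how far a single class is from this situation. Call $Q$ *separated* if $\inf_{G\in\mathscr G}h(G,Q)>0$. The suprema over $Q$ below run over separated probability measures, and are zero if there are none.

**Definition II.1 (Asymptotic defect).** For $0<u<v<1$,

$$\eta_{u,v}(\mathscr G)=\sup_Q\,\inf_{P\in\mathscr G}\,\max_{s\in\{u,v\}}\left(\frac{d_s(P,Q)}{d_s^*(Q)}-1\right). \tag{5}$$

This defect vanishes if $D_u(\cdot,Q)$ and $D_v(\cdot,Q)$ always have a common maximizer. By Bernoulli's inequality, it is at most $\eta$ if some $P$ always has both exponents $-\log D_s(P,Q)$ within a factor $1+\eta$ of their infima.

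For a prior $\pi\in(0,1)$, let $R_\pi(\mathbf G,\mathbf Q)=\int\pi\mathbf g\wedge(1-\pi)\mathbf q$ be the Bayes error. Let $R^*_{n,\pi}(Q)$ be the supremum of $R_\pi(\mathbf G,Q^n)$ over finite mixtures $\mathbf G$ of products $G_1\otimes\cdots\otimes G_n$ with $G_k\in\mathscr G$. For dominated $\mathscr G$, the minimax theorem [13] identifies $R^*_{n,\pi}(Q)$ with the minimax error probability for independent observations. The minimax error for i.i.d. observations then lies between $R_\pi(P^n,Q^n)$ and $R^*_{n,\pi}(Q)$ for every $P\in\mathscr G$.

**Definition II.2 (Finite-sample defect).**

$$\Delta(\mathscr G)=\sup_Q\,\inf_{P\in\mathscr G}\,\sup_{n\ge1,\ \pi}\big(R^*_{n,\pi}(Q)-R_\pi(P^n,Q^n)\big). \tag{6}$$

### B. Relations Between the Two Defects

**Theorem II.1.** *Fix $0<u<v<1$. There are $C,\gamma>0$, depending only on $u$ and $v$, such that every convex class on every measurable space satisfies*

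$$\Delta(\mathscr G)\le C\,\eta_{u,v}(\mathscr G)^\gamma,\qquad \eta_{u,v}(\mathscr G)\le C\,\Delta(\mathscr G)^\gamma. \tag{7}$$

*More precisely, let $\eta\ge\eta_{u,v}(\mathscr G)$, let $Q$ be separated, and let $P\in\mathscr G$ satisfy $d_u(P,Q)\le(1+\eta)d_u^*(Q)$. Then*

$$0\le R^*_{n,\pi}(Q)-R_\pi(P^n,Q^n)\le C\eta^\gamma\qquad\text{for all }n\text{ and }\pi. \tag{8}$$

*Proof.* Appendix A proves (8), which implies the first inequality in (7). Appendix B proves the second. ∎

*Remark II.1 (Idea of the proof).* Suppose that $\Omega$ is finite, $\mathscr G$ is compact with positive densities, and $\eta=0$. Call $w$ normal at $P$ if $P$ maximizes $\int w\,dG$ over $\mathscr G$. Then $P$ maximizes $D_s(\cdot,Q)$ exactly when $(q/p)^s$ is normal at $P$. Since $Q$ is arbitrary, the cone of positive normals is closed under the powers $v/u$ and $u/v$. These operations lead to a map with one repelling and two attracting fixed points, whose iterates turn a likelihood ratio into the indicator of a level set. Normality of these indicators is (4). For $\eta>0$, logarithmically many iterations suffice, and each amplifies errors by a bounded factor.

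*Remark II.2.* By (7), the defects for any two pairs of orders bound each other polynomially. Consequently (8) also holds for a maximizer of any $D_s(\cdot,Q)$, with constants that depend on $s$ as well. The proof of (8) uses (5) only for alternatives that are absolutely continuous with respect to a member of $\mathscr G$.

### C. Exact Minimax Robustness

Let $\bar G(A)=\sup_{G\in\mathscr G}G(A)$. Call $\mathscr G$ a *capacity class* if

$$\sup_{G\in\mathscr G}\int w\,dG=\int_0^\infty\bar G[w>t]\,dt \tag{9}$$

for all measurable $w:\Omega\to[0,\infty]$. Taking $w=1_A+1_B$ shows that $\bar G$ is then 2-alternating:

$$\bar G(A\cup B)+\bar G(A\cap B)\le\bar G(A)+\bar G(B).$$

By monotone convergence, (9) holds if and only if the values of $\bar G$ on any finite chain of sets can be approached simultaneously within $\mathscr G$. A weakly compact capacity class on a Polish space equals $\{G:G\le\bar G\}$ by separation, so it is a class of the kind studied in [3].

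**Theorem II.2.** *For a convex class, the following are equivalent:*

1. *$\eta_{u,v}(\mathscr G)=0$ for one pair $u<v$;*
2. *$\eta_{u,v}(\mathscr G)=0$ for all pairs $u<v$;*
3. *$\Delta(\mathscr G)=0$.*

*They imply that $\mathscr G$ is a capacity class. The converse holds if $\mathscr G$ is dominated, or if it is weakly compact on a Polish space.*

**Corollary II.3.** *Let $\mathscr G_0$ and $\mathscr G_1$ be convex classes that each satisfy condition 1. Let $(\hat G_0,\hat G_1)$ maximize $D_s$ over $\mathscr G_0\times\mathscr G_1$ for some $s\in(0,1)$. Assume either that the classes are dominated and $\hat g_0,\hat g_1>0$, or that they are weakly compact on a Polish space. Then $(\hat G_0,\hat G_1)$ is FMR.*

*Proof of both statements.* See Appendix C. ∎

The following consequence of (9) is used repeatedly. If a measure $P\le\bar G$ satisfies $\int w\,dG\le\int w\,dP<\infty$ for all $G\in\mathscr G$, then

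$$P[w>t]=\bar G[w>t]\qquad\text{for all }t\ge0. \tag{10}$$

Indeed, the two sides are ordered, are right-continuous in $t$, and have the same finite integral.

## III. Uncertainty Classes With Exact Asymptotic Designs

### A. Divergence Neighborhoods

Let $F$ be an atomless probability measure. Let $\phi:[0,\infty)\to(-\infty,\infty]$ be convex, lower semicontinuous and finite near $1$, with $\phi(1)=0$.

**Theorem III.1.** *For $\epsilon>0$, the ball $\mathscr G=\{G\ll F:\int\phi(dG/dF)\,dF\le\epsilon\}$ satisfies the conditions of Theorem II.2 if and only if*

$$\mathscr G=\Big\{G\ll F:\ a\le\frac{dG}{dF}\le b,\ \ \int\Big(\frac{dG}{dF}-k\Big)_+dF\le e\Big\} \tag{11}$$

*for some $0\le a<1<b\le\infty$ and $k,e\ge0$.*

*Proof.* See Appendix D. ∎

The first constraint in (11) is a band. The second is a weighted total variation constraint, and the ordinary one when $k=1$. The two models solved in [9] therefore exhaust the possibilities, up to weighting and intersection.

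### B. Moment and P-point Classes

**Theorem III.2.** *Let $F$ be a probability measure and $m_1,\dots,m_K$ bounded measurable functions. The class $\{G\ll F:\int m_k\,dG=\int m_k\,dF\text{ for all }k\}$ satisfies the conditions of Theorem II.2 if and only if its constraints amount to prescribing the masses of the cells of a finite partition.*

*Proof.* Assume (9), and let $W\subset L^2(F)$ be the span of $1,m_1,\dots,m_K$. For nonnegative $w\in W$, every member of the class maximizes $\int w\,dG$. By (10), $G[w>t]$ is constant over the class.

Let $\psi$ be the component of $1\{w>t\}$ orthogonal to $W$. It is bounded, so $(1+\tau\psi)F$ belongs to the class for small $\tau$. This forces $\int\psi^2dF=0$, and hence $1\{w>t\}\in W$. Since $W$ is finite-dimensional, its members take finitely many values. A generic member separates the cells of the partition generated by the $m_k$, so $W$ is spanned by the indicators of these cells.

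Conversely, take a finite chain ending in $\Omega$. Place the mass of each cell in the smallest set of the chain that meets the cell in positive measure. This attains $\bar G$ on the whole chain, and Theorem II.2 applies. ∎

## IV. Conclusion

When an uncertainty class is tested against all alternatives, two error exponents decide whether it has finite-sample least favorable distributions. The criterion is stable, with bounds that depend on neither the observation space nor the sample size. The quantitative result concerns simple alternatives and additive error, while the exact result covers two composite hypotheses. The exponent $\gamma$ produced by the proof is small, and its best value remains open.

## Appendix A: Proof of (8)

Constants $c,C,C_0,C_1,K_0$ depend only on $u,v$. By passing to a limit and enlarging $C$, it may be assumed that $\eta>\eta_{u,v}(\mathscr G)$ and that $\eta$ is below any required constant. Fix $P,Q$ as in the theorem, and put

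$$H=h(P,Q)>0,\qquad l=q/p\ \text{ on }\{p>0\}.$$

### 1. Preliminaries

For finite measures $F,F'$ and a function $0\le\varphi\le1$,

$$F[f>2f']\le12h(F,F')^2,\qquad \int\varphi f\le2\int\varphi f'+2h(F,F')^2. \tag{12}$$

For $G,P'\in\mathscr G$, the function $\nu=(g-p')\wedge p'$ satisfies

$$|\nu|\le p',\qquad \int\nu=-\int(g-2p')_+,\qquad \int_{p'>0}\frac{\nu^2}{p'}\le6h(G,P')^2. \tag{13}$$

These bounds follow from pointwise comparisons. The mixture $G_\tau=(1-\tau)P'+\tau G$ satisfies $h(G_\tau,P')\le h(G,P')$. For $K\ge2$ and $\tau=1/(K-1)$,

$$g\wedge Kp'-p'=(K-1)\big[(g_\tau-p')\wedge p'\big]. \tag{14}$$

Let $Q'$ be a nonzero finite measure with normalization $\bar Q'$. Call $P'\in\mathscr G$ *$s$-optimal* for $Q'$ if

$$d_s(P',\bar Q')-d_s^*(\bar Q')\le\eta\big(h(P',\bar Q')^2+H^2\big).$$

By (3), $P$ is $u$-optimal for $Q$. Every $Q'$ admits a $P'$ that is both $u$- and $v$-optimal. This follows from (5) if $\bar Q'$ is separated, and from $H>0$ otherwise.

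Given $M\ge2$, write $X\lesssim Y$ for $X\le M^CY$. Call $(P',Q')$ *admissible* if $h(Q',bP')\le MH$ for some $b\in[1/M,M]$. In that case $Q'(\Omega)\lesssim1$ and $h(P',\bar Q')\le2MH/\sqrt b\lesssim H$.

**Lemma A.1.** *Let $(P',Q')$ be admissible, with $P'$ $s$-optimal for $Q'$ and $s\in\{u,v\}$. For $G\in\mathscr G$ put $V=H^2+h(G,P')^2$. Then*

$$\int_{p'>0}(q'/p')^s\,(g\wedge Kp'-p')\lesssim K\eta^{1/2}V\qquad(K\ge2), \tag{15}$$

$$\int_{g>Kp'}(p'^s+q'^s)\,g^{1-s}\lesssim(K^{-s}+K\eta)V\qquad(K\ge K_0). \tag{16}$$

*Proof.* Optimality and admissibility give $D_s(G_\tau,Q')-D_s(P',Q')\lesssim\eta H^2$.

Let $x=\nu/p'$, with $x=0$ where $p'=0$. Then $g_\tau\ge p'(1+\tau x)$, and

$$(1+\tau x)^{1-s}\ge1+(1-s)\tau x-\tau^2x^2\qquad(\tau\le1/2).$$

By (12) and (13), $\int q'^sp'^{1-s}x^2\le\int(p'+q')x^2\lesssim V$. Hence

$$\tau\int_{p'>0}(q'/p')^s\nu\lesssim(\eta+\tau^2)V.$$

Taking $\tau=\sqrt\eta$ proves (15) for $K=2$, and (14) gives all $K\ge2$.

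For (16), consider

$$\Gamma=q'^s\big[g_\tau^{1-s}-(1-\tau)p'^{1-s}-\tau g^{1-s}\big]\ge0.$$

Since $D_s(P',Q')-D_s(G,Q')\lesssim h(G,\bar Q')^2\lesssim V$, it follows that $\int\Gamma\lesssim(\eta+\tau)V$. Take $\tau=4^{1/(1-s)}/K$, with $K_0$ so large that $\tau^s\le1/4$. On $T=\{g>Kp'\}$,

$$\Gamma\ge(\tau^{1-s}-K^{s-1}-\tau)\,q'^sg^{1-s}\ge\tfrac12\tau^{1-s}q'^sg^{1-s}.$$

This bounds the term containing $q'$. The other term is at most $K^{-s}G(T)\le12K^{-s}V$. ∎

### 2. Changing the alternative without moving the LFD

Put $r=v/u>1$ and $B(y)=(y+y^r)/2$. For $\delta\in[0,1]$ and $s\in\{u,v\}$ define

$$\sigma_s(w)=B^{-1}(\delta+w^{s/u}),\qquad w\ge0.$$

The function $B^{-1}$ is concave and 2-Lipschitz, with $B^{-1}(x)\le2x\wedge(2x)^{1/r}$. Therefore

$$\delta\le\sigma_s(w)\le2\delta+2w. \tag{17}$$

With $L=r4^{1/u}$ and $\alpha\in\{1,1/(2u)\}$,

$$|\sigma_s(w)^\alpha-\sigma_s(z)^\alpha|\le L|w^\alpha-z^\alpha|\qquad(w\ge0,\ z\ge\delta). \tag{18}$$

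To see this, let $S(x)=\sigma_s(x^{1/\alpha})^\alpha$ and $x_0=\delta^\alpha$. Then $0\le xS'(x)/S(x)\le r$, and $S(x)\le4^\alpha x$ for $x\ge x_0$. So $S'\le L$ beyond $x_0$. For $x<x_0$,

$$S(x_0)-S(x)\le S(x_0)\big(1-(x/x_0)^r\big)\le L(x_0-x).$$

**Lemma A.2.** *Let $\delta\in[1/M,1]$. Let $(P',Q')$ be admissible, with $P'$ both $u$- and $s$-optimal for $Q'$. Define*

$$q''=\sigma_s\big((q'/p')^u\big)^{1/u}p',$$

*with $q''=0$ where $p'=0$, and suppose that $(P',Q'')$ is admissible. If $P''$ is $u$- and $v$-optimal for $Q''$ and $\eta\le M^{-C_0}$, then $h(P'',P')\lesssim\eta^{u/8}H$.*

*Proof.* Write $G=P''$, $V=H^2+h(G,P')^2$, $K=\eta^{-1/4}$, $\tilde g=g\wedge Kp'$ and $z=\sigma_s((q'/p')^u)$. Consider

$$J(g)=\frac{D_u(G,Q'')}{2(1-u)}+\frac{D_v(G,Q'')}{2(1-v)}.$$

Optimality of $G$ at both orders gives $J(p')-J(g)\lesssim\eta V$.

By (17), $q''^u\le2(p'^u+q'^u)$. Since $z^r\le2(1+(q'/p')^s)$ and $s\le v$, also

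$$q''^vg^{1-v}\le2(p'^s+q'^s)g^{1-s}\qquad\text{where }g\ge p'.$$

Thus (16) gives $J(g)-J(\tilde g)\lesssim\eta^{u/4}V$.

The gradient of $J$ at $p'$ is $B(z)=\delta+(q'/p')^s$. By (2) and (15),

$$\begin{aligned}J(\tilde g)-J(p')&\le\int_{p'>0}B(z)\big[\tilde g-p'-c(\sqrt{\tilde g}-\sqrt{p'})^2\big]\\&\le M^C\eta^{1/4}V-\delta\int(g-\tilde g)-c\delta\int(\sqrt{\tilde g}-\sqrt{p'})^2.\end{aligned}$$

Moreover, $h(G,P')^2\le2\int(g-\tilde g)+2\int(\sqrt{\tilde g}-\sqrt{p'})^2$. Adding the three estimates for $J$ yields

$$h(G,P')^2\lesssim\eta^{u/4}\big(H^2+h(G,P')^2\big).$$

For large $C_0$, the last term is absorbed into the left side. ∎

### 3. From powers to level sets

From now on, $V=H^2+h(G,P)^2$ and $\nu=(g-p)\wedge p$.

**Lemma A.3.** *If $0<\varepsilon<1/2$ and $\eta\le\varepsilon^{C_1}$, there is a continuous $\Psi:[0,\infty)\to[0,\infty)$ such that*

$$|\Psi(y)-1\{y>1\}|\le3\varepsilon(1+y)+2\cdot1\{|\log y|<\varepsilon\}, \tag{19}$$

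$$\int\Psi(l/t)\,\nu\le\varepsilon V\qquad\text{for all }G\in\mathscr G,\ t\in[\varepsilon,1/\varepsilon]. \tag{20}$$

*Proof. Step 1: the function $\Psi$.* First take $\delta=0$. Put $\sigma=\sigma_v\circ\sigma_u$ and $\Lambda(x)=\log\sigma(e^x)$. Since $\log B(e^x)$ is increasing and strictly convex, $\Lambda$ is increasing and strictly concave. Furthermore,

$$\Lambda(0)=0,\qquad \kappa:=\Lambda'(0)=\frac{4r}{(1+r)^2}<1,\qquad \Lambda'(-\infty)=r>1.$$

So $\Lambda$ has exactly one other fixed point $x_*<0$, and $\Lambda'(x_*)>1$. Concavity gives the following.

- For $x\le x_*$, $\Lambda^k(x)-x_*\le\Lambda'(x_*)^k(x-x_*)$.
- The interval $[x_*,0]$ is invariant, and on it $\Lambda(x)-x\ge c\min(x-x_*,-x)$.
- For $w\ge1$, $1\le\sigma^k(w)\le w^{\kappa^k}\le1+\kappa^kw$.

Let $w_*=e^{x_*}$ and $k=\lceil C\log(1/\varepsilon)\rceil$ with $C$ large. Then $\sigma^k(w_*y^u)$ is within $\varepsilon(1+y)$ of $1\{y>1\}$ when $|\log y|\ge\varepsilon$, and lies in $[0,2]$ otherwise.

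Now put $N=2k$ and $\delta=\varepsilon w_*L^{-N}$. With this $\delta$, let $\sigma_{(j)}$ be $\sigma_u$ for even $j$ and $\sigma_v$ for odd $j$. Define

$$\Psi(y)=\sigma_{(N-1)}\circ\cdots\circ\sigma_{(0)}(w_*y^u).$$

Each map differs by at most $2\delta$ from its version with $\delta=0$, which is $L$-Lipschitz. The composition therefore changes by at most $2\delta L^N\le2\varepsilon$. This proves (19).

*Step 2: a chain of alternatives.* Fix $t$ and put

$$\zeta_0=w_*t^{-u},\qquad \zeta_{j+1}=\sigma_{(j)}(\zeta_j),\qquad b_j=\zeta_j^{1/u}.$$

By (17), $\delta\le\zeta_j\le4^j/\varepsilon$. Choose $M=\varepsilon^{-C}$ larger than $\delta^{-1/u}$, $(4^N/\varepsilon)^{1/u}$ and $(L+1)^N/\varepsilon$.

Start from $P_0=P$ and $Q_0=b_0Q$. Given $(P_j,Q_j)$, set

$$w_j=(q_j/p_j)^u,\qquad q_{j+1}=\sigma_{(j)}(w_j)^{1/u}p_j,$$

and choose $P_{j+1}$ both $u$- and $v$-optimal for $Q_{j+1}$.

By induction, $a_j:=h(Q_j,b_jP_j)\le(L+1)^jH/\varepsilon$. This holds for $j=0$. If it holds for some $j<N$, then (18) gives $h(Q_{j+1},b_{j+1}P_j)\le La_j$, so both pairs in Lemma A.2 are admissible. The step $j=0$ requires only $u$-optimality of $P$. With $\lambda=\eta^{u/8}$, the lemma gives $h(P_{j+1},P_j)\lesssim\lambda H$. For large $C_1$ it follows that $a_{j+1}\le La_j+H$, which completes the induction. Since $N\lesssim1$,

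$$h(P_j,P)\lesssim\lambda H\quad\text{and}\quad h(P_j,P)\le H\qquad(j\le N). \tag{21}$$

Put $\nu_N=(g-p_N)\wedge p_N$. By (15) with $K=2$,

$$\int w_N\nu_N\lesssim\eta^{1/2}V. \tag{22}$$

*Step 3: return to $P$.* On $\{p>0\}$ let $z_0=w_0$ and $z_{j+1}=\sigma_{(j)}(z_j)$, so that $z_N=\Psi(l/t)$. Define

$$E=\{p>0,\ p/2\le p_j\le2p\text{ for all }j\le N\},\qquad \xi=\max_j|p_j/p-1|\ \text{ on }E.$$

By (12), (13) and (21),

$$P(E^c)+P_N(E^c)+\int_E\xi^2p\lesssim\lambda^2H^2. \tag{23}$$

On $E$ one has $w_{j+1}=\sigma_{(j)}(w_j)(p_j/p_{j+1})^u$. Hence (17) and (18) give

$$1+w_{j+1}\le9(1+w_j),\qquad |w_{j+1}-z_{j+1}|\le L|w_j-z_j|+8\xi(1+w_j).$$

Because $N\le C\log(1/\varepsilon)$, it follows that

$$|w_N-z_N|\lesssim(1+l^u)\xi\ \text{ on }E,\qquad |z_N-\zeta_N|\lesssim|l^u-1|\ \text{ on }\{p>0\}. \tag{24}$$

Write $\int z_N\nu-\int w_N\nu_N=I_1+I_2+I_3$, where

$$\begin{aligned}I_1&=\zeta_N\int(\nu-\nu_N),\\ I_2&=\int_E\big[(z_N-\zeta_N)(\nu-\nu_N)+(z_N-w_N)\nu_N\big],\\ I_3&=\int_{E^c}\big[(z_N-\zeta_N)\nu-(w_N-\zeta_N)\nu_N\big].\end{aligned}$$

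For $I_1$, let $T=\{g>2p_N\}$. By (12), $P(T)+P_N(T)\le CV$. Then (13) and the Cauchy–Schwarz inequality give

$$I_1\le2\zeta_N\int_T|p-p_N|\lesssim\lambda V.$$

For $I_2$, use (24) and $|\nu-\nu_N|\le\xi p$ to obtain

$$I_2\lesssim\int_E\xi\big[|l^u-1|p+(1+l^u)(|\nu|+\xi p)\big].$$

On $\{l\le2\}$ one has $|l^u-1|\le3|\sqrt l-1|$, so this part is $\lesssim\lambda V$ by Cauchy–Schwarz, (13) and (23). By Hölder's inequality, $\xi\le1$ and $P[l>2]\le Q[l>2]\le12H^2$, the remaining part is

$$\lesssim Q[l>2]^u\Big(\int_{E\cap\{l>2\}}\xi p\Big)^{1-u}\lesssim\lambda^{1-u}H^2.$$

For $I_3$, (12) and (23) give $Q(E^c)+Q_N(E^c)\lesssim H^2$. By Hölder's inequality,

$$I_3\lesssim\int_{E^c}\big(p+q^up^{1-u}+p_N+q_N^up_N^{1-u}\big)\lesssim\lambda^{2(1-u)}H^2.$$

Together with (22), these bounds show that $\int\Psi(l/t)\nu\le\varepsilon^{-C}\eta^{u(1-u)/8}V$. This proves (20) for large $C_1$. ∎

### 4. A single-sample inequality

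Define $\theta$ by $\eta=\theta^{6C_1}$, and apply Lemma A.3 with $\varepsilon=\theta^6$. Let $u_0=u\wedge(1-u)$ and $\chi(x)=(\theta-|x|)_+/\theta^2$. Put

$$\Phi(a,b)=\int\chi(x)\,(a\wedge be^x)\,dx,\qquad \psi(y)=\int\chi(x)\,1\{ye^x>1\}\,dx.$$

The function $\Phi$ is homogeneous and concave. It satisfies $\partial_a\Phi(a,b)=\psi(b/a)$ and

$$e^{-\theta}(a\wedge b)\le\Phi(a,b)\le e^\theta(a\wedge b). \tag{25}$$

**Lemma A.4.** *For all $a,b\ge0$ and $G\in\mathscr G$,*

$$\int\Phi(ag,bq)-\int\Phi(ap,bq)\le C\theta^{u_0}a^{1-u}b^u\,d_u(G,Q).$$

*Proof.* Since $d_u(P,Q)\le2d_u(G,Q)$, (3) gives $V\le Cd_u(G,Q)$. The case $ab=0$ is trivial, so by homogeneity take $b=1$ and $a=t>0$.

For $|x|\le\theta$ one has $\int tg\wedge e^xq\le t\wedge e^x$. If $t>1/\theta$, the left side of the lemma is therefore at most $2Q[q>2p]\le C\theta^{1-u}t^{1-u}H^2$. If $t<\theta$, it is at most $tP[p>2q]\le C\theta^ut^{1-u}H^2$.

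Let $t\in[\theta,1/\theta]$, and put $\omega(y)=\psi(y)-\int\chi(x)\Psi(ye^x)\,dx$. This is a convolution in the variable $\log y$, and $|\chi|,|\chi'|\le\theta^{-2}$. So (19) implies

$$|\omega(y)|+|y\omega'(y)|\le C\theta^4(1+y).$$

Using the derivative bound for $l\ge1/2$ and the bound on $\omega$ for $l<1/2$ gives

$$|\omega(1/t)|\le C\theta^3,\qquad |\omega(l/t)-\omega(1/t)|\le C\theta^3|l-1|.$$

By (12) and (13), $|\int\nu|\le CV$. Splitting at $l=2$ also gives $\int|l-1||\nu|\le CV$. Averaging (20) over the thresholds $te^{-x}$ now yields $\int\psi(l/t)\nu\le C\theta^3V$.

Let $\tilde g=g\wedge(p/\theta)$. By concavity and (14),

$$\int\Phi(t\tilde g,q)-\int\Phi(tp,q)\le t\int\psi(l/t)(\tilde g-p)\le Ct\theta^2V\le C\theta t^{1-u}V.$$

Finally, $(P,Q)$ is admissible with $M=2$. So (25) and (16) give

$$\int\Phi(tg,q)-\int\Phi(t\tilde g,q)\le2t^{1-u}\int_{g>p/\theta}q^ug^{1-u}\le C\theta^ut^{1-u}V.\qquad∎$$

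### 5. All sample sizes

The observations are replaced one at a time, as in Lindeberg's method. Let $\mathbf G$ be a finite mixture of products of members of $\mathscr G$, and let $\mathbf G_k$ be its marginal on the first $k$ coordinates. By convexity, the conditional law of the $k$th observation given the earlier ones belongs to $\mathscr G$. Put

$$S_k=\int\Phi\big(\pi\,\mathbf g_k\otimes p^{\otimes(n-k)},\,(1-\pi)q^{\otimes n}\big).$$

Apply Lemma A.4 in coordinate $k$ with the other coordinates fixed, and then integrate over them. Since $D_u(P,Q)\le1$,

$$S_k-S_{k-1}\le C\theta^{u_0}\big[D_u(\mathbf G_{k-1},Q^{k-1})-D_u(\mathbf G_k,Q^k)\big],$$

where the affinity for zero observations is $1$. The sum telescopes, so $S_n-S_0\le C\theta^{u_0}$ for every $n$. By (25),

$$R_\pi(\mathbf G,Q^n)\le e^{2\theta}R_\pi(P^n,Q^n)+C\theta^{u_0}.$$

This proves (8) with $\gamma=u_0/(6C_1)$. ∎

## Appendix B: Proof of the Second Inequality in (7)

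By (3), $\eta_{u,v}(\mathscr G)\le C$, so only small $\Delta(\mathscr G)$ needs to be considered. Fix a separated $Q$ and a small $\Delta'>\Delta(\mathscr G)$. Choose $P$ whose loss in (6) is at most $\Delta'$. For $G\in\mathscr G$ and $t>0$,

$$\int tg^{\otimes n}\wedge q^{\otimes n}-\int tp^{\otimes n}\wedge q^{\otimes n}\le\min\{(1+t)\Delta',\,t,\,1\}.$$

Affinities are mixtures of Bayes errors (compare [14]):

$$b^sa^{1-s}=s(1-s)\int_0^\infty(ta\wedge b)\,t^{s-2}\,dt.$$

For $s\in\{u,v\}$, write $x=d_s^*(Q)$ and $y=d_s(P,Q)$. Integrating over $t$ and taking the supremum over $G$ gives

$$(1-x)^n-(1-y)^n\le\rho:=C\Delta'^{\,s\wedge(1-s)}\qquad\text{for all }n.$$

If $x\ge1/4$, then $n=1$ gives $y/x-1\le4\rho$. Otherwise take $n=\lceil1/(4x)\rceil$ and $y'=y\wedge2x$. Then

$$\rho\ge n(y'-x)(1-2x)^{n-1}\ge\frac{y'-x}{8x}.$$

For $\rho<1/8$ this implies $y/x-1\le8\rho$. Let $\Delta'\downarrow\Delta(\mathscr G)$, and decrease $\gamma$ if necessary. ∎

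## Appendix C: Proofs of Theorem II.2 and Corollary II.3

Conditions 1–3 are equivalent by Theorem II.1.

*Condition 3 implies (9).* Take $A_1\subset\cdots\subset A_m$, members $G_1,\dots,G_m\in\mathscr G$ and $0<\tau<1/2$. Put $q=\sum_i\tau^ig_i1_{A_i}$. There is $P\in\mathscr G$ with

$$\int p\wedge\tau^{-i}q\ge\int g_i\wedge\tau^{-i}q-\tau\qquad(i\le m).$$

This is trivial if $q=0$. Otherwise it follows from condition 3 with $n=1$ if $\bar Q$ is separated, and from taking $P$ close to $\bar Q$ if it is not.

The right side is at least $G_i(A_i)-\tau$. The left side is at most $P(A_i)+\tau^{-i}Q(A_i^c)\le P(A_i)+2\tau$. So $\bar G$ is approached simultaneously on the chain, and (9) follows.

*The converse for dominated classes.* Fix $Q$, and let $\mathscr C$ be the closure in measure of the densities in $\mathscr G$. Since $\int_Aq^sg^{1-s}\le Q(A)^s$, uniform integrability makes each $D_s(\cdot,Q)$ continuous on $\mathscr C$. By Komlós's theorem [15], every $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. Hence the concave functional $D_u(\cdot,Q)$ has a maximizer $p\in\mathscr C$. Fatou's lemma gives $P\le\bar G$.

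Put $w=(q/p)^u$ on $\{q>0\}$ and $w=0$ elsewhere, with the convention $0\cdot\infty=0$. Differentiating toward $g$, by monotone convergence, gives $\int wg\le\int wp<\infty$. By (10), $\int w^rg\le\int w^rp=D_v(P,Q)$, where $r=v/u$. Young's inequality now gives

$$D_v(G,Q)\le(1-v)\int w^rg+vD_v(P,Q)\le D_v(P,Q).$$

Approximating $p$ from $\mathscr G$ proves condition 1.

*The converse for weakly compact classes.* The Huber–Strassen theorem [3, Theorem 4.1] states that two classes generated by 2-alternating capacities on a Polish space contain a pair satisfying (4). Applied to $\mathscr G$ and $\{Q\}$, it gives $\Delta(\mathscr G)=0$. ∎

*Proof of Corollary II.3.* Both classes satisfy (9). In the dominated case, the first-order conditions say that $\hat G_0$ maximizes $\int\hat l^{\,s}dG_0$ and that $\hat G_1$ maximizes $\int\hat l^{\,s-1}dG_1$. Applying (10) to each class gives (4).

In the compact case, take a Huber–Strassen pair $(G_0^*,G_1^*)$ with likelihood ratio $l_*$. Young's inequality and (4) give

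$$D_s(\hat G_0,\hat G_1)\le(1-s)\int l_*^s\,d\hat G_0+s\int l_*^{s-1}d\hat G_1\le D_s(G_0^*,G_1^*).$$

By maximality, both inequalities are equalities. The first makes $l_*$ a version of $\hat g_1/\hat g_0$. The second, together with the stochastic ordering, shows that $l_*$ has the same law under $\hat G_j$ as under $G_j^*$. So (4) holds for $(\hat G_0,\hat G_1)$. ∎

## Appendix D: Proof of Theorem III.1

*Necessity.* Subtracting a tangent at $1$, assume $\phi\ge0$. Let $(a,b)$ be the interior of its domain, and let $S$ be the dense set of its differentiability points there. If $\phi'$ takes at most two values on $S$, then on the closure of $(a,b)$ the function $\phi$ is an affine function plus a nonnegative multiple of $(x-k)_+$. This gives (11).

Otherwise choose $x_1<x_2<x_3$ in $S$ with slopes $s_1<s_2<s_3$. Let $\mathscr L$ be the set of finitely supported laws on $S$ with mean one. It is weakly dense in the mean-one laws on the closure of $(a,b)$. If $\int\phi\le\epsilon$ throughout $\mathscr L$, lower semicontinuity shows that $\mathscr G$ is the whole band. This is (11) with $k=0$ and $e=1$.

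In the remaining case, $\mathscr L$ contains a law with $\int\phi>\epsilon$, a law with $\int\phi<\epsilon$, and a law charging all three $x_i$. A suitable mixture charges all three and has $\int\phi=\epsilon$. Since $F$ is atomless, this mixture is the law under $F$ of a density $X=dP/dF$.

Put $w=\phi'(X)$. By convexity, $\int w\,dG\le\int w\,dP$ for all $G\in\mathscr G$. Applying (10) to $w-\min w$ shows that $P$ maximizes $G[w\ge s_3]$.

Choose $\rho\in(0,1)$ with $\rho s_3+(1-\rho)s_1<s_2$. Remove mass $\tau$ uniformly from $\{X=x_2\}$. Add $\rho\tau$ uniformly to $\{X=x_3\}$ and $(1-\rho)\tau$ uniformly to $\{X=x_1\}$. For small $\tau$ the divergence decreases while the mass of $\{w\ge s_3\}$ increases, which is a contradiction.

*Sufficiency.* The argument is the standard one for concave distortions of a measure (compare [16]). Put $\varphi(0)=0$ and

$$\varphi(y)=\min\{by,\ ky+e,\ 1-a(1-y)\},\qquad 0<y\le1.$$

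This function is concave, and $\varphi(1)=1$ because $F\in\mathscr G$. Every member of (11) satisfies $G(A)\le\varphi(F(A))$.

Given a chain $\emptyset=A_0\subset\cdots\subset A_m=\Omega$, choose $X=dP/dF$ constant on successive differences so that $P(A_i)=\varphi(F(A_i))$. The values of $X$ are nonincreasing chord slopes of $\varphi$ and lie in $[a,b]$. Up to a null set, $\{X>k\}$ is some $A_i$, so

$$\int(X-k)_+\,dF=\varphi(F(A_i))-kF(A_i)\le e.$$

Thus $P\in\mathscr G$ attains $\bar G$ on the whole chain, and Theorem II.2 applies. ∎
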